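# Instance-Optimal Estimation under the Wasserstein Distance, without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single estimator can compete, at every distribution $\mu$, with the best estimator that is told the density of $\mu$ up to a factor of two. For Wasserstein error, Feldman, McMillan, Sivakumar and Talwar achieved this up to polylogarithmic losses in both error and sample size, and asked whether these losses can be removed. We settle the question for non-private estimation. In every space of doubling dimension $d$, the empirical measure is within a factor $O_p(d)$ of the local minimax $W_p$ risk, for every distribution and every sample size. On planar graph metrics the factor is $O_p(1)$. On an arbitrary Polish space, no estimator improves on the empirical measure's convergence exponent throughout a neighborhood of $\mu$. The constant-factor guarantee extends to adversarially corrupted samples, with no tail bound supplied to the estimator. Linear dependence on doubling dimension is optimal, and a separable Banach space admits a $W_1$ instance-optimal estimator exactly when it is finite-dimensional.

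## 1 Introduction

Let $X_1,\dots,X_n$ be drawn independently from an unknown law $\mu$ on a metric space $(\mathcal X,\mathsf d)$, with empirical measure $\hat\mu_n$. We judge an estimate $\nu$ of $\mu$ by the $p$-Wasserstein distance
$$W_p(\mu,\nu)=\inf_{X\sim\mu,\;Y\sim\nu}\mathbb E[\mathsf d(X,Y)^p]^{1/p}.$$
Minimax rates for this task are dictated by the hardest member of a class. They say little about a distribution that is sparse, clustered, or low-dimensional at some scales.

Feldman et al. (2024) proposed a benchmark that adapts to the instance. Define the neighborhood and the *local minimax risk*
$$\mathcal N(\mu)=\{\nu:\tfrac12\mu\le\nu\le2\mu\},\qquad R_n(\mu)=\inf_{\mathsf T}\sup_{\nu\in\mathcal N(\mu)}\mathbb E_\nu\big[W_p(\mathsf T(X_1,\dots,X_n),\nu)^p\big]^{1/p}.\tag{1}$$
The competitor in (1) knows $\mu$, including its support and its tails. An estimator is *$\kappa$-instance optimal* if, without this knowledge, its risk at $\mu$ is at most $\kappa R_n(\mu)$ for all $\mu$ and $n$.

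For $p=1$, Feldman et al. obtain a factor $(\log n)^{O(1)}$ on $[0,1]^2$ and $(\log|\mathcal X|\cdot\log n)^{O(1)}$ on finite spaces, against a competitor limited to $n/\operatorname{polylog}n$ samples. Their focus is differential privacy, though they note that their results are new in the non-private setting too. They leave open the removal of the polylogarithmic factors and better guarantees in higher dimensions.

### 1.1 Our Contributions

We remove all of these logarithmic losses for non-private estimation. Write $e_n(\mu)$ for the risk of $\hat\mu_n$. Our main result (Theorem 7) is
$$\frac1{4p}R_n(\mu)\le e_n(\mu)\le C_p\,\beta\,R_n(\mu),\tag{2}$$
where $\beta$ is the padded decomposition parameter of the support of $\mu$. This parameter is $O(d)$ in doubling dimension $d$ and $O(1)$ for planar graph metrics. The only other assumption is a finite $p$th moment, and both sides use the same sample size.

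With no geometric assumption, we prove (Theorem 5)
$$e_n(\mu)-e_{2n}(\mu)\le4p\,R_n(\mu).\tag{3}$$
Thus whatever the empirical measure gains from a doubled sample is a lower bound for every estimator. It follows that the empirical measure attains the locally optimal convergence exponent on every Polish space (Corollary 6). Theorem 8 extends the upper bound in (2) to samples of which an $\varepsilon$-fraction is adversarial.

Theorem 9 shows that some geometric factor is necessary. Over spaces of doubling dimension $d$, the best factor for $p=1$ is $\Theta(d)$. In Euclidean $\mathbb R^d$, at every large sample size, the factor of the empirical measure is $\Theta(d)$ and that of any estimator is $\Omega(\sqrt d)$. We do not determine the best factor between these last two bounds, and we make no claims about private estimation.

Section 2 collects background, and Section 3 develops the transport inequalities we need. Section 4 states the statistical results, with proofs in Section 5.

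### 1.2 Related Work

Bounds on $e_n(\mu)$ go back to Dudley (1969); see also Fournier and Guillin (2015), Weed and Bach (2019), and Lei (2020). Minimax lower bounds over classes appear in Singh and Póczos (2018) and Niles-Weed and Berthet (2022). The closest work is Feldman et al. (2024), who treat general spaces through random tree embeddings and Assouad's lemma. On the line they also study a stronger two-point benchmark, which we do not consider. Our lower bounds on $R_n$ use hypercubes too. The hypercube behind (3), however, is read off an optimal coupling, so no embedding is needed.

Comparisons of transport costs across sample sizes also arise in stochastic online matching (Gupta et al., 2019), where constant competitive ratios were recently established (Fakcharoenphol et al., 2026; Fan and Kang, 2026).

We borrow several techniques. Lemma 1 is a finite-step form of the negative Sobolev comparison of Peyre (2018) and Ledoux (2017). Lemma 2 exchanges mass removal from one measure for mass addition to the other, as Nietert et al. (2023) do for partial transport. Our use of padded decompositions at location-dependent scales follows Lee and Naor (2005), and our clustering rule is that of Mettu and Plaxton (2003). For contaminated data, we use the resilient-subset principle of Steinhardt et al. (2018) with the notion of $W_p$-resilience from Nietert et al. (2023). The latter work proves minimax guarantees over a known family of distributions.

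## 2 Preliminaries

Fix $p\in[1,\infty)$ and a complete separable metric space $(\mathcal X,\mathsf d)$. Let $\mathcal P_p$ be the set of Borel probability measures with finite $p$th moment. Balls $B(x,r)$ are closed, and inequalities between measures are setwise. We write $\lesssim$ and $\lesssim_p$ for inequalities up to absolute and $p$-dependent constants. For random measures, put
$$\overline W_p(\alpha,\gamma)=\mathbb E[W_p(\alpha,\gamma)^p]^{1/p}.$$
This satisfies the triangle inequality, and $e_n(\mu)=\overline W_p(\hat\mu_n,\mu)$.

**Fact 1.**

(a) $W_p(t\alpha+\lambda,t\gamma+\lambda)^p\le t\,W_p(\alpha,\gamma)^p$ for $t\ge0$ and any finite positive measure $\lambda$.

(b) $\overline W_p(\mathbb E[\alpha|\mathcal F],\mathbb E[\gamma|\mathcal F])\le\overline W_p(\alpha,\gamma)$.

(c) $|e_n(\mu)-e_n(\lambda)|\le2W_p(\mu,\lambda)$, and $e_n(\mu)$ decreases to $0$.

These are standard. For (a), leave $\lambda$ in place, and for (b), average couplings. For (c), couple the two samples, apply (b) to leave-one-out averages, and approximate $\mu$ by finitely supported measures.

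**Padded decompositions.** A metric space is *$\beta$-decomposable*, for $\beta\ge1$, if the following holds for every finite subset $F$ and every $\Delta>0$. There is a random partition of $F$ into parts of diameter at most $\Delta$ in which each $x\in F$ is *padded* with probability at least $1/2$. Here padded means that $F\cap B(x,\Delta/\beta)$ lies in one part.

One can take $\beta=O(d)$ in doubling dimension $d\ge1$ (Gupta et al., 2003), and hence in every $d$-dimensional normed space. For weighted planar graphs one can take $\beta=O(1)$ (Klein et al., 1993; see Lee and Naor, 2005).

**Sums of independent vectors.** We use the following results (Ledoux and Talagrand, 1991, Lemma 6.3, Lemma 4.6 and Theorem 6.20).

**Fact 2.** Let $\xi_i$ be finitely many independent centered vectors in a finite-dimensional normed space, and let $\sigma_i$ be independent uniform signs.

(a) $\mathbb E\|\sum\xi_i\|$ and $\mathbb E\|\sum\sigma_i\xi_i\|$ agree up to a factor of $2$.

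(b) Let $(Y_i)$ and $(Z_i)$ be sequences of independent symmetric real variables with $\mathbb P(|Z_i|>y)\le A\,\mathbb P(|Y_i|>y)$ for all $y>0$, where $A\ge1$. Then $\mathbb E\|\sum Z_iv_i\|\le A\,\mathbb E\|\sum Y_iv_i\|$ for fixed vectors $v_i$.

(c) If $\|\xi_i\|\le b$ for all $i$, then $\mathbb E[\|\sum\xi_i\|^p]^{1/p}\lesssim_p\mathbb E\|\sum\xi_i\|+b$.

## 3 Structure of $W_p$ near a Fixed Measure

For $p>1$, the distance $W_p$ is not induced by a norm. The next two lemmas let us treat it as one around a fixed base measure. The first recovers the cost of a whole perturbation from the cost of a fraction of it.

**Lemma 1 (Extrapolation).** For $\lambda,\nu\in\mathcal P_p$ and $\theta\in(0,1]$,
$$W_p(\lambda,\nu)\le\frac p\theta\,W_p\big(\lambda,(1-\theta)\lambda+\theta\nu\big).$$

The second shows that differences of cheap perturbations remain cheap.

**Lemma 2 (Linearization).** Let $\lambda,\nu,\alpha,\alpha'\in\mathcal P_p$ satisfy $\nu-\lambda=s(\alpha-\alpha')$ for some $s\ge0$. If $W_p(\lambda,\alpha)\le t$ and $W_p(\lambda,\alpha')\le t$, then
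$$W_p(\lambda,\nu)^p\le(2p)^p\,s(1+s)^{p-1}\,t^p.$$

Together with Fact 2, this gives a decay estimate that does not depend on the metric.

**Proposition 3 (Decay for heavy atoms).** There is a power of two $M=M(p)$ with the following property. If $\lambda$ is finitely supported and each of its atoms has mass at least $1/n$, then $e_{Mn}(\lambda)\le e_n(\lambda)/2$.

## 4 Instance-Optimal Estimation under $W_p$

**Error and risk.** Estimators may be randomized, and the risk of $\mathsf T$ at $\mu$ is $\overline W_p(\mathsf T,\mu)$. For $\eta\in(0,1/2]$, define $R_n^\eta(\mu)$ as in (1) with the smaller neighborhood $\{\nu:(1-\eta)\mu\le\nu\le(1+\eta)\mu\}$. Then $R_n^\eta\le R_n$, and $R_n$ is nonincreasing in $n$.

### 4.1 Guarantees on Arbitrary Spaces

Our lower bounds on $R_n$ all come from one construction. A *hypercube below $\mu$* is a finite decomposition
$$\mu=\mu_0+\sum_i m_i\,\frac{\mu_i^++\mu_i^-}2,$$
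where $\mu_0\ge0$, $m_i\ge0$, and the $\mu_i^\pm$ are probability measures whose supports may overlap. Its vertices are $\mu_\sigma=\mu_0+\sum_im_i\mu_i^{\sigma_i}$.

**Lemma 4 (Hypercube bound).** If all $m_i\le1/n$ and $\sigma$ is a uniform sign vector, then $\overline W_p(\mu_\sigma,\mu)\le(2p/\eta)R_n^\eta(\mu)$. In particular, $\overline W_p(\mu_\sigma,\mu)\le4pR_n(\mu)$.

An optimal coupling with a sample of size $2n$ cuts $\mu$ into $2n$ pieces of equal mass. Keeping one point from each of $n$ pairs then selects a vertex of a hypercube. This yields our first theorem.

**Theorem 5 (Doubling the sample).** For all $\mu\in\mathcal P_p$, $n\ge1$ and $\eta\in(0,1/2]$,
$$e_n(\mu)-e_{2n}(\mu)\le\frac{2p}\eta R_n^\eta(\mu),\qquad\text{and hence}\qquad e_n(\mu)\le\frac{2p}\eta\sum_{j\ge0}R^\eta_{2^jn}(\mu).$$
Conversely, $R_n(\mu)\le\sup_{\nu\in\mathcal N(\mu)}e_n(\nu)\le4p\,e_n(\mu)$.

In particular, one cannot improve the exponent on all of $\mathcal N(\mu)$, even with distribution-dependent constants.

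**Corollary 6 (Optimal exponent).** For $\mu\in\mathcal P_p$ and $a>0$, the following are equivalent:

1. $e_n(\mu)=O(n^{-a})$.
2. $R_n(\mu)=O(n^{-a})$.
3. Some estimator has risk $O(n^{-a})$ at each $\nu\in\mathcal N(\mu)$, with a constant that may depend on $\nu$.

### 4.2 Constant-Factor Guarantees

To replace the series in Theorem 5 by its first term, we use the local radius
$$r(x)=\inf\{t\ge0:\mu(B(x,t))\ge1/(2n)\}.$$
This function is finite and $1$-Lipschitz, so it lies in $L^p(\mu)$. Also $\mu(B(x,r(x)))\ge1/(2n)$.

**Theorem 7 (Instance optimality).** For every $\mu\in\mathcal P_p$ and $n\ge1$,
$$e_n(\mu)\lesssim_pR_n(\mu)+\|r\|_{L^p(\mu)}.\tag{4}$$
If the support of $\mu$ is $\beta$-decomposable, then
$$\|r\|_{L^p(\mu)}\lesssim_p\beta R_n(\mu),\tag{5}$$
and therefore $e_n(\mu)\lesssim_p\beta R_n(\mu)$.

**Remark (Minimax consequences).** Let $\mathcal G$ be the class of laws on $\mathbb R^d$ with $\mathbb E\|X\|^q\le1$, where $q\ge p$. For $\mu\in\mathcal G$, the set $\mathcal N(\mu)$ lies in the dilate of $\mathcal G$ by $2^{1/q}$. So the empirical measure is minimax over $\mathcal G$ up to $O_p(d)$. This covers all critical values of $(p,q,d)$, and no rate needs to be computed.

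### 4.3 Contaminated Samples

Now let a randomized adversary inspect the sample and replace at most $\varepsilon n$ points. Risk is taken in the worst case over adversaries, and $R_{n,\varepsilon}(\mu)$ denotes the resulting version of (1). The *resilience* of a measure $\alpha$ at level $\tau$ is
$$\rho_\tau(\alpha)=\sup\{W_p(\alpha,\nu):\nu\in\mathcal P_p,\ \nu\le\alpha/(1-\tau)\}.$$

**The estimator.** For an index set $I$, let $\alpha_I$ be the empirical measure of the observed points in $I$. The estimator $\mathsf T_\varepsilon$ returns the $\alpha_I$ that minimizes $\rho_{\varepsilon/(1-\varepsilon)}(\alpha_I)$ subject to $|I|=n-\lfloor\varepsilon n\rfloor$. It needs $\varepsilon$ but no information about $\mu$. We do not claim that it is computationally efficient.

**Theorem 8 (Robust instance optimality).** For $\varepsilon\in[0,0.49]$ and $\mu\in\mathcal P_p$, the risk of $\mathsf T_\varepsilon$ is at most
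$$600p\,R_{n,\varepsilon}(\mu)+154\,e_n(\mu).$$
If the support of $\mu$ is $\beta$-decomposable, this is $\lesssim_p\beta R_{n,\varepsilon}(\mu)$.

The geometry enters only through the sampling term.

### 4.4 Lower Bounds

**Theorem 9 (Dependence on dimension).** Let $p=1$.

(a) For every large integer $d$, there is a space of doubling dimension at most $d$ on which every $\kappa$-instance optimal estimator has $\kappa\gtrsim d$.

(b) In Euclidean $\mathbb R^d$ with $d\ge3$ and $n\ge n_0(d)$, let $\mu$ be uniform on $[0,1]^d$. Every estimator whose output has at most $2^dn$ atoms has risk $\gtrsim d\,R_n(\mu)$.

(c) In Euclidean $\mathbb R^d$ with $d\ge6$ and $n\ge n_0(d)$, every estimator has risk $\gtrsim\sqrt d\,R_n(\mu)>0$ at some compactly supported $\mu$.

Part (a) uses the sample size $n=1$, while (b) and (c) persist as $n\to\infty$.

**Corollary 10.** For $p=1$, a separable Banach space admits a $\kappa$-instance optimal estimator for some finite $\kappa$ if and only if it is finite-dimensional.

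## 5 Proofs

### 5.1 Proofs for Section 3

#### 5.1.1 Proof of Lemma 1

Put $q=1-\theta$ and $\gamma_j=q^j\lambda+(1-q^j)\nu$. Then $\gamma_{j+1}=q^j\gamma_1+(1-q^j)\nu$. By Fact 1(a),
$$W_p(\gamma_j,\gamma_{j+1})\le q^{j/p}W_p(\lambda,\gamma_1),\qquad W_p(\gamma_j,\nu)\le q^{j/p}W_p(\lambda,\nu)\to0.$$
Sum over $j$ and use $1-q^{1/p}\ge\theta/p$. ∎

#### 5.1.2 Proof of Lemma 2

Let $\theta=1/(1+s)$ and $u=1-\theta=s\theta$. The hypothesis says that $\theta\lambda+u\alpha=\theta\nu+u\alpha'$. By Fact 1(a), this measure is within $u^{1/p}t$ of $\lambda$ and also of $\theta\nu+u\lambda$. Lemma 1 now gives $W_p(\lambda,\nu)\le2p\,u^{1/p}t/\theta$, which is the claim. ∎

#### 5.1.3 Proof of Proposition 3

We may assume $t=e_n(\lambda)>0$.

**A norm.** Let $\mathcal K$ be the set of probability measures $\alpha$ on $\operatorname{supp}\lambda$ with $W_p(\alpha,\lambda)\le t$. It is compact and convex, and it contains $\lambda$. Let $\|\cdot\|$ be the gauge of the symmetric set $\mathcal K-\mathcal K$. By Fact 1(a), every probability measure $\alpha$ on $\operatorname{supp}\lambda$ satisfies
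$$\|\alpha-\lambda\|\le1+W_p(\alpha,\lambda)^p/t^p.$$
Hence $\|\cdot\|$ is a norm on the signed measures on $\operatorname{supp}\lambda$ with total mass zero, and $\mathbb E\|\hat\lambda_n-\lambda\|\le2$.

**Poissonization.** Split the atoms of $\lambda$ into labeled pieces $c$, located at $x_c$, with masses $a_c/n$ and $a_c\in[1,2]$. Put $v_c=\delta_{x_c}-\lambda$. Then $k(\hat\lambda_k-\lambda)=\sum_{i\le k}v_{c_i}$ for i.i.d. labels $c_i$.

The function $F(k)=\mathbb E\|\sum_{i\le k}\sigma_iv_{c_i}\|$ is nondecreasing and subadditive. For $N\sim\operatorname{Poi}(k)$ we have $\mathbb P(N\ge k)\ge1/2$ and $\mathbb E\lceil N/k\rceil\le2$. So $P(k)=\mathbb EF(N)$ is within a factor $2$ of $F(k)$. By Fact 2(a),
$$\tfrac14P(k)\le k\,\mathbb E\|\hat\lambda_k-\lambda\|\le4P(k),\qquad\text{so }P(n)\le8n.\tag{6}$$
Moreover, $P(k)=\mathbb E\|\sum_cY_c^{(k)}v_c\|$. Here the $Y_c^{(k)}$ are independent, and $Y_c^{(k)}$ is a sum of $\operatorname{Poi}(ka_c/n)$ uniform signs.

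**Tail comparison.** Fix $c$, and let $Y=Y_c^{(n)}$ and $Z=Y_c^{(Mn)}/\sqrt M$. Considering exactly $j\ge1$ signs, all equal, gives
$$\mathbb P(|Y|\ge j)\ge2e^{-2}(2j)^{-j}.$$
For $u\ge0$,
$$\mathbb Ee^{uZ}=\exp\big(Ma_c(\cosh(u/\sqrt M)-1)\big)\le\exp\big(2(\cosh u-1)\big)\le\exp(e^u).$$
Hence $\mathbb P(|Z|>z)\le2(e/z)^z$ for $z\ge1$.

We claim that $\mathbb P(|Z|>12y)\le e^2\,\mathbb P(|Y|>y)$ for all $y>0$. For $y<1$ the right side is at least $1$. For $y\in[j-1,j)$ with $j\ge2$, we have $12y\ge6j$, so the left side is at most $2(e/6j)^{6j}\le2(2j)^{-j}$. This proves the claim, and Fact 2(b) gives $P(Mn)\le12e^2\sqrt M\,P(n)$.

**Conclusion.** Let $S=\|\hat\lambda_{Mn}-\lambda\|$. By (6), $\mathbb ES\lesssim M^{-1/2}$. Jensen's inequality gives $P(n)\ge\mathbb E|Y_c^{(n)}|\,\|v_c\|\ge e^{-2}\|v_c\|$, so each summand $v_c/(Mn)$ has norm $\lesssim1/M$. By Fact 2(c),
$$\delta:=\mathbb E[S^p]^{1/p}\lesssim_pM^{-1/2}.$$
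By the definition of the norm, $\hat\lambda_{Mn}-\lambda=S(\alpha-\alpha')$ for some $\alpha,\alpha'\in\mathcal K$. Lemma 2 and Hölder's inequality give
$$e_{Mn}(\lambda)^p\le(2p)^p\,\delta(1+\delta)^{p-1}t^p.$$
This is at most $(t/2)^p$ once $M$ is large enough in terms of $p$. ∎

### 5.2 Proofs for Section 4

#### 5.2.1 Proof of Lemma 4

Since $0\le\mu_\sigma\le2\mu$, the measure $\nu_\sigma=(1-\eta)\mu+\eta\mu_\sigma$ lies between $(1-\eta)\mu$ and $(1+\eta)\mu$.

Generate a sample from $\nu_\sigma$ as follows. Draw $n$ independent labels, independently of $\sigma$, each equal to $i$ with probability $\eta m_i$ and blank otherwise. For label $i$, draw a point from $\mu_i^{\sigma_i}$. For a blank label, draw from the normalization of $(1-\eta)\mu+\eta\mu_0$.

Each index $i$ is absent from the labels with probability at least $1-n\eta m_i\ge1/2$. By thinning the absent indices with independent coins, we obtain a random set $U$ of absent indices, independent of $\sigma$, with $\mathbb P(i\in U)=1/2$ for every $i$. Let $\sigma'$ be $\sigma$ with the signs in $U$ reversed.

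Given the labels and $U$, the data depend only on signs outside $U$. So $(\text{data},\sigma')$ has the same law as $(\text{data},\sigma)$. For any estimator $\mathsf T$,
$$\overline W_p(\nu_\sigma,\nu_{\sigma'})\le\overline W_p(\mathsf T,\nu_\sigma)+\overline W_p(\mathsf T,\nu_{\sigma'})=2\overline W_p(\mathsf T,\nu_\sigma).$$
Thus the left side is at most $2R_n^\eta(\mu)$.

Given $\sigma$, each $\sigma_i'$ is a uniform sign. Since $\nu_{\sigma'}$ is affine in $\sigma'$, we have $\mathbb E[\nu_{\sigma'}|\sigma]=\mu$. Fact 1(b) yields $\overline W_p(\nu_\sigma,\mu)\le2R_n^\eta(\mu)$. Now apply Lemma 1 with $\theta=\eta$. ∎

#### 5.2.2 Proof of Theorem 5

Fix points $z_1^\pm,\dots,z_n^\pm$, and let $w$ be the $W_p$ distance from their empirical measure to $\mu$. An optimal coupling gives probability measures $\mu_i^\pm$ with
$$\mu=\frac1{2n}\sum_{i,\pm}\mu_i^\pm,\qquad w^p=\frac1{2n}\sum_{i,\pm}\int\mathsf d(x,z_i^\pm)^p\,d\mu_i^\pm(x).$$
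This is a hypercube below $\mu$ with $m_i=1/n$.

Let $\zeta_\sigma$ be the empirical measure of $(z_i^{\sigma_i})_{i\le n}$. Sending $\mu_i^{\sigma_i}$ to $z_i^{\sigma_i}$ shows that $\mathbb E_\sigma W_p(\zeta_\sigma,\mu_\sigma)^p\le w^p$. By Lemma 4,
$$\mathbb E_\sigma[W_p(\zeta_\sigma,\mu)^p]^{1/p}\le w+(2p/\eta)R_n^\eta(\mu).$$
Now draw the $2n$ points independently from $\mu$ and take $L^p$ norms. The left side becomes $e_n(\mu)$, and $w$ becomes $e_{2n}(\mu)$. The series bound follows by telescoping and Fact 1(c).

For the converse, fix $\nu\in\mathcal N(\mu)$ and draw $X_1,\dots,X_n$ from $\nu$. Independently replace each point, with probability $1/2$, by a draw from $2\mu-\nu$. The result is an i.i.d. sample from $\mu$ with
$$\mathbb E[\hat\mu_n|X_1,\dots,X_n]=\mu+\tfrac12(\hat\nu_n-\nu).$$
Fact 1(b) gives $\overline W_p(\mu,\mu+\frac12(\hat\nu_n-\nu))\le e_n(\mu)$. Halve both measures and add $\nu-\mu/2\ge0$. By Fact 1(a),
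$$\overline W_p(\nu,\tfrac34\nu+\tfrac14\hat\nu_n)\le e_n(\mu).$$
Lemma 1 then gives $e_n(\nu)\le4p\,e_n(\mu)$. ∎

#### 5.2.3 Proof of Corollary 6

Theorem 5 shows that statements 1 and 2 are equivalent and imply statement 3. Assume statement 3 holds for an estimator $\mathsf T$.

The set $\mathcal H=\{h\in L^\infty(\mu):\int h\,d\mu=1,\ \|h-1\|_\infty<1/2\}$ is a Baire space. It is the union over $k\in\mathbb N$ of the sets
$$\mathcal H_k=\{h\in\mathcal H:\mathsf T\text{ has risk at most }kn^{-a}\text{ at }h\mu\text{ for all }n\ge k\}.$$
Each $\mathcal H_k$ is closed in $\mathcal H$. Indeed, if $h_j\to h$, the $n$-sample likelihood ratios tend uniformly to $1$ and $W_p(h_j\mu,h\mu)\to0$.

So some $\mathcal H_k$ has an interior point $h$. For some $\eta>0$, this gives $R_n^\eta(h\mu)\le kn^{-a}$ for all $n\ge k$. By Theorem 5, $e_n(h\mu)=O(n^{-a})$. Since $\mu\in\mathcal N(h\mu)$, the same theorem gives $e_n(\mu)\le4p\,e_n(h\mu)$. ∎

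#### 5.2.4 Proof of Theorem 7

Write $\|r\|=\|r\|_{L^p(\mu)}$.

**Clustering.** Fix $\xi>0$ and let $\tilde r=r+\xi$. Choose centers $x_1,x_2,\dots$ greedily. Call $x$ *eligible* if $\mathsf d(x,x_i)>4\tilde r(x)$ for every center chosen so far. While eligible points exist, choose one whose value of $\tilde r$ is at most twice the infimum over eligible points.

For $i<j$, the point $x_j$ was eligible at step $i$. Hence $\tilde r(x_i)\le2\tilde r(x_j)$, and
$$\mathsf d(x_i,x_j)>4\tilde r(x_j)\ge2\max\{\tilde r(x_i),\tilde r(x_j)\}.$$
The balls $B(x_i,\tilde r(x_i))$ are therefore disjoint, and each point in such a ball is strictly closest to its center. Each ball has mass at least $1/(2n)$, so the procedure stops.

Let $\lambda$ be the image of $\mu$ under the nearest-center map. Its atoms have mass at least $1/(2n)$. Since no eligible point remains, $W_p(\mu,\lambda)\le4(\|r\|+\xi)$.

**Proof of (4).** Proposition 3, applied at sample size $2n$, and Fact 1(c) give
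$$e_{2Mn}(\mu)\le\tfrac12e_{2n}(\lambda)+2W_p(\mu,\lambda)\le\tfrac12e_n(\mu)+3W_p(\mu,\lambda).$$
Applying (3) repeatedly gives $e_n(\mu)\le e_{2Mn}(\mu)+4p\log_2(2M)R_n(\mu)$. Rearranging and letting $\xi\to0$, we obtain
$$e_n(\mu)\le8p\log_2(2M)\,R_n(\mu)+24\|r\|.$$

**Separated sets at one scale.** Suppose now that $\operatorname{supp}\mu$ is $\beta$-decomposable. We claim that, for any Borel set $A$ and any $\Delta>0$, there are finitely many Borel subsets of $A$ with diameters at most $2\Delta$, pairwise distances at least $\Delta/(2\beta)$, and total mass at least $\mu(A)/4$.

By separability, there are a finite set $F\subseteq\operatorname{supp}\mu$ and disjoint Borel sets $A_x\subseteq A\cap B(x,\Delta/(4\beta))$, for $x\in F$, of total mass at least $\mu(A)/2$. In some outcome of the random partition of $F$, the padded points carry at least half of this mass. Merging the sets $A_x$ over the padded points of each part proves the claim.

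**Separated sets at all scales.** Assume $\|r\|>0$. For $k\in\mathbb Z$, let $A_k=\{2^k<r\le2^{k+1}\}$. Keep only the even $k$ or only the odd $k$, whichever carry at least half of $\int r^p\,d\mu$. Apply the claim to each retained $A_k$ with $\Delta=2^{k-2}$.

Call the resulting sets of positive mass $S_i$, and put $m_i=\mu(S_i)$. If $S_i\subseteq A_k$, let $s_i=2^{k-4}/\beta$, and let $U_i$ be the open $s_i$-neighborhood of $S_i$. We have three properties.

- The $U_i$ are disjoint. Within one level, the $S_i$ are $2s_i$ apart. Across levels, the Lipschitz function $r$ takes values in $(2^k-2^{k-4},\,2^{k+1}+2^{k-4})$ on $U_i$, and these intervals are disjoint for distinct $k$ of equal parity.
- On $U_i$ we have $s_i\le r/\beta$, by the same bounds on $r$.
- We have $\mu(U_i)<1/(2n)$. Indeed, for $x\in S_i$, we have $U_i\subseteq B(x,2^k)$ and $2^k<r(x)$.

Since $2^{k-4}/\beta\ge r/(32\beta)$ on $A_k$, the sum $\sum_im_is_i^p$ is at least $\frac18(\|r\|/32\beta)^p$. Pass to a finite subfamily with
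$$\sum_im_is_i^p\ge\frac1{16}\Big(\frac{\|r\|}{32\beta}\Big)^p.\tag{7}$$

**Proof of (5).** Take $\mu_i^+=\mu(\cdot\,|S_i)$ and $\mu_i^-=\mu$. The $S_i$ are disjoint, so this defines a hypercube below $\mu$. It has $m_i\le1/n$ and
$$\mu_\sigma-\mu=\tfrac12\sum_i\sigma_im_i(\mu_i^+-\mu).$$
Let $f_i=(1-\mathsf d(\cdot,S_i)/s_i)_+$. This function equals $1$ on $S_i$ and vanishes outside $U_i$. Hence
$$\mathbb E\Big[\sigma_i\int f_i\,d(\mu_\sigma-\mu)\Big]=\frac{m_i}2\Big(1-\int f_i\,d\mu\Big)\ge\frac{m_i}4.$$

Given $\sigma$, let $(X,Y)$ be an optimal coupling of $\mu$ and $\mu_\sigma$. Unconditionally, both $X$ and $Y$ have law $\mu$. The last display implies
$$\frac{m_i}4\le\mathbb E|f_i(X)-f_i(Y)|\le\frac1{s_i}\,\mathbb E\big[\mathsf d(X,Y)\big(\mathbf 1_{U_i}(X)+\mathbf 1_{U_i}(Y)\big)\big].$$
Multiply by $s_i^p$ and sum over $i$. Since $\sum_is_i^{p-1}\mathbf 1_{U_i}\le(r/\beta)^{p-1}$, Hölder's inequality gives
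$$\frac14\sum_im_is_i^p\le2\,\overline W_p(\mu,\mu_\sigma)\Big(\frac{\|r\|}\beta\Big)^{p-1}.$$
By (7) and Lemma 4, $\|r\|\le512p\cdot32^p\,\beta R_n(\mu)$. ∎

#### 5.2.5 Proof of Theorem 8

**Error in terms of resilience.** Let $\tau=\varepsilon/(1-\varepsilon)$, so that $(1-\tau)(1-\varepsilon)=1-2\varepsilon$. Let $\hat\mu_n$ be the clean empirical measure and put $\hat\rho=\rho_{2\varepsilon}(\hat\mu_n)$. Let $G$ be a set of $n-\lfloor\varepsilon n\rfloor$ uncorrupted indices, and let $I$ be the selected set.

Any probability measure below $\alpha_G/(1-\tau)$, including $\alpha_G$ itself, is below $\hat\mu_n/(1-2\varepsilon)$. Therefore $\rho_\tau(\alpha_I)\le\rho_\tau(\alpha_G)\le2\hat\rho$. The measure $\alpha_{I\cap G}$ is below both $\alpha_I/(1-\tau)$ and $\hat\mu_n/(1-2\varepsilon)$. Hence $W_p(\alpha_I,\hat\mu_n)\le3\hat\rho$.

Next, take a probability measure $\nu=h\hat\mu_n$ with $h\le1/(1-2\varepsilon)\le50$. Reweight an optimal coupling of $\hat\mu_n$ and $\mu$ by $h$. Its second marginal $\nu'$ satisfies $\nu'\le\mu/(1-2\varepsilon)$ and $W_p(\nu,\nu')\le50W_p(\hat\mu_n,\mu)$. So $\hat\rho\le\rho_{2\varepsilon}(\mu)+51W_p(\hat\mu_n,\mu)$, and the risk is at most $3\rho_{2\varepsilon}(\mu)+154e_n(\mu)$.

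**Resilience is unavoidable.** We show that $\rho_{2\varepsilon}(\mu)\le200pR_{n,\varepsilon}(\mu)$, which is trivial for $\varepsilon=0$. Take a probability measure $\nu\le\mu/(1-2\varepsilon)$ and put $\gamma=(49\mu+\nu)/50$. Then $\gamma\in\mathcal N(\mu)$, and its total variation distance from $\mu$ is at most $\varepsilon/25$.

Couple $n$-samples from $\gamma$ and $\mu$ maximally in each coordinate. By Markov's inequality, with probability at least $1/2$ they differ in at most $\varepsilon n$ places. Under $\gamma$, let the adversary substitute the coupled $\mu$-sample on this event. Under $\mu$, let it do nothing.

On this event, any estimator sees the same data in both cases. The triangle inequality gives $2^{-1/p}W_p(\mu,\gamma)\le2R_{n,\varepsilon}(\mu)$. By Lemma 1,
$$W_p(\mu,\nu)\le50p\,W_p(\mu,\gamma)\le200p\,R_{n,\varepsilon}(\mu).$$
The final assertion of the theorem follows from Theorem 7 and $R_n\le R_{n,\varepsilon}$. ∎

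#### 5.2.6 Proof of Theorem 9

**Part (a).** Take a $3$-regular expander on $2^d$ vertices with its graph metric, and let $\mu$ be uniform. Its doubling dimension is at most $d$.

Since $R_1(\delta_x)=0$, an instance-optimal estimator must output $\delta_x$ after observing the single point $x$. Its risk at $\mu$ is then the average distance between two vertices, which is $\gtrsim d$.

On the other hand, for $\nu\in\mathcal N(\mu)$ and $1$-Lipschitz $f$, the spectral gap gives
$$\int f\,d(\nu-\mu)\le\operatorname{Var}_\mu(f)^{1/2}\lesssim1.$$
By Kantorovich duality, always answering $\mu$ shows that $R_1(\mu)\lesssim1$.

**Local risk of a graph.** Let $D\ge3$ and $Q=[0,1]^D$. The Euclidean unit ball has volume $\omega_D\le(2\pi e/D)^{D/2}$. Define $K$ by $\omega_D(K/2\pi)^D=3n$. For smooth $\psi:\mathbb R^D\to\mathbb R^D$, let $\mu_\psi$ be the image of the uniform law on $Q$ under $\Psi(x)=(x,\psi(x))$. We claim that, for $n\ge n_0(D)$,
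$$R_n(\mu_\psi)\le\frac{5L(\psi)}K,\qquad L(\psi)^2=\int_Q\big(1+\|\nabla\psi\|_{\rm op}^2\big).\tag{8}$$

Let $\varphi_k$, for $k\in\mathbb N_0^D$, be the orthonormal cosine basis of $L^2(Q)$, and set
$$\|u\|_{-1}^2=\sum_{k\ne0}\frac{\langle u,\varphi_k\rangle^2}{\pi^2|k|^2}.$$
As $n\to\infty$, lattice point counting gives
$$\sum_{0<\pi|k|\le K}\frac1{\pi^2|k|^2}\sim\frac D{D-2}\cdot\frac{3n}{K^2}.$$
This sum is therefore at most $10n/K^2$ for large $n$.

Each $\nu\in\mathcal N(\mu_\psi)$ is the image under $\Psi$ of a density $h$ with values in $[1/2,2]$. The first $D$ coordinates of the data are a sample from $h$. Estimate the coefficients with $\pi|k|\le K$ by sample means, each with variance at most $2/n$, and set the others to zero. The expected squared error in $\|\cdot\|_{-1}$ is at most $20/K^2+2/K^2$.

Project this estimate, in the same norm, onto the compact convex set of densities with values in $[1/2,2]$. This gives a density $\hat h$ with no larger error. For $1$-Lipschitz $f$,
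$$\int_Q(f\circ\Psi)(\hat h-h)\le\|\nabla(f\circ\Psi)\|_{L^2(Q)}\,\|\hat h-h\|_{-1}\le L(\psi)\,\|\hat h-h\|_{-1}.$$
Kantorovich duality proves (8).

**Part (b).** Take $D=d$ and $\psi=0$, and drop the zero coordinates. Then $R_n(\mu)\le5/K$. Define $t$ by $2^dn\,\omega_dt^d=1/2$. At least half of $Q$ lies at distance at least $t$ from any given $2^dn$ points, so the risk is at least $t/2$. Finally,
$$tK=\pi(3/2)^{1/d}\omega_d^{-2/d}\ge\frac d{2e}.$$

**Part (c).** Let $D=\lfloor d/2\rfloor$. By orthogonal projection, it suffices to work in $\mathbb R^{2D}$. We place a Gaussian prior on $\psi$.

Let $\Lambda=\{k\in\mathbb Z^D:2\pi|k|\le K\}$ and $m=|\Lambda|$. For large $n$, we have $m\ge2n$. Let $\phi(x)\in\mathbb R^m$ be $m^{-1/2}$ times the vector of real orthonormal trigonometric functions on $Q$ with frequencies in $\Lambda$. Then
$$\langle\phi(x),\phi(y)\rangle=\frac1m\sum_{k\in\Lambda}\cos(2\pi\langle k,x-y\rangle),\qquad\int_Q\phi\phi^\top=\frac{I_m}m.$$
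In particular, $|\phi|=1$. Since $\Lambda$ is invariant under signed permutations of coordinates, $\frac1m\sum_{k\in\Lambda}4\pi^2kk^\top$ is a multiple of $I_D$, at most $(K^2/D)I_D$. So $\phi$ is $(K/\sqrt D)$-Lipschitz.

Let $\Gamma$ be a $D\times m$ standard Gaussian matrix, and put $g=\Gamma\phi$ and $\psi=g/K$. At each point, $\nabla\psi$ is a $D\times D$ matrix of independent centered Gaussians with a common variance at most $1/D$. Hence $\mathbb E\|\nabla\psi\|_{\rm op}^2\lesssim1$, and (8) gives
$$\mathbb ER_n(\mu_\psi)\lesssim1/K.\tag{9}$$

The data consist of uniform points $x_i\in Q$, independent of $\Gamma$, together with the vectors $\Gamma\phi(x_i)$. Let $\Pi$ be the projection onto the orthogonal complement of the $\phi(x_i)$, and put $s(y)=|\Pi\phi(y)|$. Given the data, $g(y)$ is Gaussian with covariance $s(y)^2I_D$. We have $s\le1$ and $\int_Qs^2=\operatorname{tr}(\Pi)/m\ge1/2$. So $s\ge1/2$ on at least a third of $Q$.

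Let $t=c\sqrt D/K$ for a small absolute constant $c\le1/50$, and set
$$o(x)=\sup_{|y-x|\le t}|g(y)-g(x)|.$$
The set $\{\phi(y)-\phi(x):|y-x|\le t\}$ has radius at most $c$. By the Sudakov–Fernique inequality, its Gaussian width is at most $c\sqrt D$. Chevet's inequality bounds $\mathbb Eo(x)$, up to a constant, by the width plus $\sqrt D$ times the radius (Vershynin, 2018, Theorems 7.2.11 and 8.7.1). Thus $\mathbb Eo(x)\lesssim c\sqrt D$. Choose $c$ so that $\mathbb P(o(x)>\sqrt D/50)\le1/12$.

Define
$$G=\{x\in Q:s(x)\ge\tfrac12,\ o(x)\le\sqrt D/50\},$$
$$H=\{(y,u)\in\mathbb R^{2D}:s(y)\ge\tfrac14,\ |g(y)-Ku|\le\sqrt D/25\}.$$
Then $\mathbb E\operatorname{vol}(G)\ge1/3-1/12=1/4$. Since $s$ is $(K/\sqrt D)$-Lipschitz, every point within distance $t$ of some $\Psi(x)$ with $x\in G$ belongs to $H$. Any output $\mathsf T$ therefore satisfies
$$W_1(\mathsf T,\mu_\psi)\ge t\big(\operatorname{vol}(G)-\mathsf T(H)\big).$$

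Condition on the data and on the estimator's randomness, so that $\mathsf T$ and $s$ are fixed. Bounding the Gaussian density by its maximum, each point $(y,u)$ belongs to $H$ with conditional probability at most
$$\omega_D\Big(\frac{4\sqrt D}{25\sqrt{2\pi}}\Big)^D\le\Big(\frac{4\sqrt e}{25}\Big)^D\le\frac1{12}.$$
So $\mathbb E\,\mathsf T(H)\le1/12$, and the risk averaged over the prior is at least $t/6\gtrsim\sqrt D/K$. Comparing with (9) gives a $\psi$ at which the risk is $\gtrsim\sqrt D\,R_n(\mu_\psi)$. Finally, $R_n(\mu_\psi)>0$ by Theorem 7, since $e_n(\mu_\psi)>0$. ∎

#### 5.2.7 Proof of Corollary 10

Theorem 7 handles finite-dimensional spaces. By Dvoretzky's theorem, an infinite-dimensional space contains, for each $d$, a subspace that is $2$-isomorphic to Euclidean $\mathbb R^d$.

Push the estimator's output through a Borel nearest-point map onto that subspace. This at most doubles its $W_1$ distance to any measure supported there. A $\kappa$-instance optimal estimator thus yields a $4\kappa$-instance optimal one on $\mathbb R^d$. Theorem 9(c) forces $\kappa\gtrsim\sqrt d$ for every $d\ge6$, which is impossible. ∎

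## 6 Concluding Remarks

In bounded doubling dimension, knowing a density up to a factor of two improves Wasserstein estimation by at most a constant factor. This holds at every distribution and sample size, with or without adversarial outliers. On arbitrary Polish spaces, such knowledge never improves the convergence exponent for uncorrupted samples.

Two questions remain. The first is the best instance-optimality factor in Euclidean space, which for $p=1$ lies between order $\sqrt d$ and order $d$. By Theorem 9(b), an estimator with factor $o(d)$ must sometimes output more than $2^dn$ atoms or a non-atomic component. The second is whether the guarantee of Theorem 8 can be achieved in polynomial time.
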